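\documentclass[11pt,oneside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\p}{\partial}
\newcommand{\eps}{\epsilon}

\title{The min--max rough variational principle for bounded Hamiltonians:\\ regularity threshold and linear growth of the action error}
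\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Type-II variational principle for bounded Hamiltonians driven by a weakly geometric $\alpha$-H\"older rough path, $0<\alpha\le 1$. For Hamiltonians of class $C^\gamma$ with $\gamma>\max\{1/\alpha-1,\,2-2\alpha\}$, we prove that the action has a canonical min--max value for all boundary data and all time horizons, and that this value depends continuously on the Hamiltonians and on the path. For $\alpha\le 1/2$ this is two derivatives less than Lyons' continuity theorem requires. With two or more driving components, no continuous extension exists below the threshold. When $\gamma>1/\alpha$, the value is the action of a solution of the boundary value problem. On the discrete side, we consider symplectic partitioned Runge--Kutta methods with non-zero weights and sufficiently high order. Run along polygons that match the signature of each step, their min--max actions converge at a rate that is optimal in the worst case. The error bound is a sum over unit time intervals, so it grows linearly with the horizon when the local norms of the path are bounded, with no integrability or stability assumption. For fractional Brownian motion with Hurst parameter in $(1/4,1/2]$, linear growth holds in expectation using increments alone. These estimates concern the action and not individual trajectories.
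\end{abstract}

\tableofcontents

\section{Introduction}
Hamiltonian systems forced by irregular signals arise when unresolved scales are modelled by noise, and variational principles are a standard way of building both the models and their integrators. Variational integrators were developed for deterministic systems in \cite{MW01,LZ11} and for Brownian forcing in \cite{HT18}; see also \cite{CS26}. Variational principles driven by rough paths appear in \cite{CHLN22}. Recently, Hu and Leok \cite{HL26} introduced a rough principle of Type II, in which the initial position and the final momentum are prescribed, as they are in sensitivity analysis and optimal control. They derived from it a generating function, a Hamilton--Jacobi equation and a class of Rough Symplectic Partitioned Runge--Kutta (RSPRK) methods.

Their work leads to three questions. The first is whether the principle is globally well posed. It is a boundary value problem for which, as noted in \cite{HL26}, there is no general theory, and the generating function is defined there on a non-degenerate branch whose existence is assumed. The second is what a variational discretisation gains over long times. The convergence results of \cite{HHW18,RR22,HL26} concern initial value problems on a fixed interval, and the stability estimates behind them give constants that are exponential in the horizon. The classical results on linear error growth of symplectic methods \cite{HLW06} use integrability and an autonomous modified Hamiltonian, and neither is available under general rough forcing. The third is how much regularity the principle needs. For an $\alpha$-H\"older driver and $C^\gamma$ Hamiltonians, Lyons' continuity theorem \cite{Lyo98} applies to Hamilton's equations when $\gamma>1/\alpha+1$, and Davie's existence theorem \cite{Dav08,FV10} applies when $\gamma>1/\alpha$. The action, however, contains no derivatives of the Hamiltonians.

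The goal of this paper is to answer these questions for bounded Hamiltonians. We select a critical value of the action by min--max. This value is $1$-Lipschitz with respect to uniform perturbations of the action. An error made in one time step therefore changes the final value by at most its own size, whatever the dynamics do before and after. Errors add, and no stability estimate for the flow is needed. This also allows the Hamiltonians to be smoothed differently on every time scale.

Several ingredients are classical. The finite dimensional reduction of the action and its min--max value come from symplectic topology \cite{CZ83,Cha84,Cha91,Vit92}; we use the formulation of \cite{Roo19}. Their continuity in the uniform norm of the Hamiltonian is closely related to Hofer's metric \cite{Hof90}, and it has been used to treat continuous and singular Hamiltonians \cite{CV08,Hum08}. Symplectic integrators were combined with such invariants in \cite{EPR10}, and random walks in Hofer's metric are studied in \cite{Daw26}. In our setting, this continuity gives bounds in terms of the \emph{length} of the driver, which is infinite for a rough path. We remove the length by the bisection argument of Davie \cite{Dav08}, in the geodesic form of Friz and Victoir \cite{FV10}; compare also \cite{FPM08}. Pathwise viscosity solutions \cite{Sou19,FGLS17} are a different global continuation of the Hamilton--Jacobi equation. For non-convex Hamiltonians they differ from min--max solutions even when the driver is smooth \cite{Roo19}.

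\paragraph{Main contributions.}
Let the Hamiltonians be bounded and of class $C^\gamma$ with bounded derivatives, and set
\begin{equation}\label{eq:threshold}
\gamma_*(\alpha):=\max\Big\{\frac1\alpha-1,\;2-2\alpha\Big\}.
\end{equation}
On the continuous side, Theorem \ref{thm:main} constructs a global Type-II generating function for every weakly geometric $\alpha$-H\"older rough path when $\gamma>\gamma_*(\alpha)$. Its stability estimate is additive in time and polynomial in the norm of the path. For Brownian motion any $\gamma>1$ suffices, and for $\alpha>1/2$ the Hamiltonians need not be differentiable. Theorem \ref{thm:solutions} shows that the value is attained by a solution when $\gamma>1/\alpha$.

On the discrete side, Theorem \ref{thm:discrete} and Corollary \ref{cor:fbm} bound the error in the min--max action of RSPRK methods by a sum over unit time intervals. Theorem \ref{thm:sharp} shows, for two or more driving components, that the threshold \eqref{eq:threshold} cannot be lowered and that the rate in Theorem \ref{thm:discrete} is optimal. We do not decide the endpoint $\gamma=\gamma_*$. Hamiltonians that are linear in the momentum, such as those of adjoint systems, are unbounded and are not covered.

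\paragraph{Outline of the paper.}
\begin{itemize}
\item In Section \ref{sec:global}, we introduce a distance between generating families, construct the global rough generating function and relate it to solutions of Hamilton's equations.
\item In Section \ref{sec:discrete}, we treat the solvability and long-time convergence of the discrete principle, with applications to fractional Brownian motion and to averaged sensitivities.
\item In Section \ref{sec:examples}, we construct a periodic example and deduce the sharpness results.
\item In Section \ref{sec:conclusion}, we list some open problems. Appendix \ref{app:local} contains two local expansions for smooth Hamiltonians.
\end{itemize}

\section{Global rough variational principles}\label{sec:global}
We write $z=(q,p)\in\R^N\times\R^N$ and $\cH=(H_1,\dots,H_K):\R^{2N}\to\R^K$. A drift is included by taking one component of the driver to be $t$. The Type-II action of \cite{HL26} is
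\begin{equation}\label{eq:action}
\mathfrak S=\scp{p_T}{q_T}-\int_0^T\scp{p_t}{dq_t}+\int_0^T\cH(q_t,p_t)\,d\bZ_t ,
\end{equation}
and the associated boundary value problem is
\begin{equation}\label{eq:bvp}
dq_t=\p_p\cH(z_t)\,d\bZ_t,\qquad dp_t=-\p_q\cH(z_t)\,d\bZ_t,\qquad q_0=a,\quad p_T=b .
\end{equation}
Some growth condition is needed for a global theory. For the harmonic oscillator with $T=\pi/2$, the problem has no solution unless $b=-a$.

For $\gamma>0$ let $m:=\lceil\gamma\rceil$. The space $C^\gamma$, with norm $\|\cdot\|_\gamma$, consists of the functions whose derivatives of orders $0,\dots,m-1$ are bounded and whose derivatives of order $m-1$ are $(\gamma-m+1)$-H\"older. The space $C_b^\infty$ is the intersection of these spaces. We define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\gamma):=\begin{cases}1+\gamma,&\gamma\ge1,\\ 2/(2-\gamma),&\gamma\le1.\end{cases}
\end{equation}
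Then $1<\kappa\le m+1$, and $\gamma>\gamma_*(\alpha)$ is equivalent to $\alpha\kappa>1$.

\subsection{Min--max values of generating families}
We use the following standard result. The construction is that of \cite{Cha91,Vit92}; see \cite{Roo19} for Lipschitz perturbations of a quadratic form.

\begin{proposition}[Min--max selector]\label{prop:selector}
Consider the functions $f=\sQ+B$ on Euclidean spaces, where $\sQ$ is a non-degenerate quadratic form and $B$ is bounded and Lipschitz. One can assign to each of them a number $c(f)$ with the following properties.
\begin{enumerate}[(i)]
\item If $f$ is $C^1$, then $c(f)$ is a critical value of $f$.
\item $c(f+r)=c(f)+r$ for $r\in\R$, and $c(\sQ+B)\le c(\sQ+B')$ if $B\le B'$.
\item $c(f)$ is unchanged by a linear change of variables, and by adding a non-degenerate quadratic form in new variables.
\end{enumerate}
\end{proposition}

By (ii), $|c(\sQ+B)-c(\sQ+B')|\le\|B-B'\|_\infty$. Hence $c$ extends, with (ii) and (iii), to all bounded uniformly continuous $B$.

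A \emph{generating family} is a function $F(q,P;\xi)=\sQ(\xi)+B(q,P,\xi)$ of $(q,P)\in\R^{2N}$ and finitely many auxiliary variables $\xi$, where $\sQ$ is a non-degenerate quadratic form and $B$ is bounded and uniformly continuous. It is \emph{smooth} if $B$ is $C^\infty$ with bounded first derivatives, and \emph{plain} if there are no auxiliary variables. We think of $\scp qP+F$ as the action of one time step with initial position $q$ and final momentum $P$. The step $F$ followed by the step $F'$ is the family
\begin{equation}\label{eq:composition}
(F\#F')(q,P;\xi,\xi',u,v):=\scp uv+F(q,P-v;\xi)+F'(q+u,P;\xi').
\end{equation}
Here $(q_1,p_1)=(q+u,P-v)$ is the intermediate state. Indeed, $\scp qP+F\#F'$ is the sum of the two actions minus $\scp{q_1}{p_1}$. In particular, $\#$ is associative up to a linear change of the auxiliary variables. We set
\[
\cS[F](a,b):=\scp ab+c\big(F(a,b;\cdot)\big),
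\]
which is a continuous function of $(a,b)$.

We compare two families by the largest effect of exchanging them inside a longer action:
\begin{equation}\label{eq:distance}
\sd(F,F'):=\sup_{A,A'}\big\|\cS[A\#F\#A']-\cS[A\#F'\#A']\big\|_\infty .
\end{equation}
The supremum is over all generating families $A,A'$, either or both of which may be absent. By uniform approximation it is enough to take smooth ones. The function $\sd$ is symmetric, satisfies the triangle inequality and dominates $\|\cS[F]-\cS[F']\|_\infty$.

\begin{lemma}\label{lem:distance}
The distance $\sd$ has the following properties.
\begin{enumerate}[(i)]
\item $\sd(F\#G,F'\#G')\le\sd(F,F')+\sd(G,G')$.
\item If $F$ and $F'$ have the same quadratic form, then $\sd(F,F')\le\|F-F'\|_\infty$.
\item Let $F=\sQ+B$ be smooth, let $\Lambda=D^2\sQ$, and assume $\sup\|\Lambda^{-1}D^2_\xi B\|<1$. Then $F(q,P;\cdot)$ has exactly one critical point. Its critical value $\overline F(q,P)$ is a smooth plain family, and $\sd(F,\overline F)=0$.
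\end{enumerate}
\end{lemma}
\begin{proof}
For (i), pass through $F'\#G$ and absorb the unchanged factor into $A$ or $A'$. Part (ii) follows from the Lipschitz property of $c$.

For (iii), let $\lambda\in[0,1]$. The critical points of $\sQ+\lambda B$ in $\xi$ are the fixed points of the contraction $\xi\mapsto-\lambda\Lambda^{-1}\p_\xi B$. There is exactly one, and it is smooth in $(\lambda,q,P)$. Let $\overline F^\lambda(q,P)$ be the critical value. Then $\overline F^0=0$, and stationarity gives $\p_\lambda\overline F^\lambda=B$ and $D\overline F^\lambda=\lambda D_{(q,P)}B$ at the critical point. Thus $\overline F^\lambda$ is a smooth plain family, and it is continuous in $\lambda$ for the uniform norm. Put
\[
F^\lambda:=\sQ+\lambda B+\overline F^1-\overline F^\lambda .
\]
For every $\lambda$, the unique critical value of $F^\lambda(q,P;\cdot)$ is $\overline F^1(q,P)$.

Fix smooth $A,A'$ and a point $(a,b)$. In $A\#F^\lambda\#A'$ the variable $\xi$ occurs only in the middle factor. Eliminating it shows that this function has the same critical values as $A\#\overline F^1\#A'$. They form a set that is independent of $\lambda$ and has measure zero by Sard's theorem. The min--max value belongs to this set and is continuous in $\lambda$, so it is constant. Since $F^1=F$ and $F^0=\sQ+\overline F^1$, Proposition \ref{prop:selector}(iii) completes the proof.
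\end{proof}

\subsection{Smooth Hamiltonians and Lipschitz paths}\label{subsec:smooth}
Let $\cH\in C_b^\infty$, and let $X:[s,t]\to\R^K$ be a Lipschitz path of length $|X|$. We call $X$ \emph{short} for $\cH$ if $|X|\,\|D^2\cH\|_\infty\le1/4$. In that case the equations
\[
q_r=q+\int_s^r\p_p\cH(z)\,dX,\qquad p_r=P+\int_r^t\p_q\cH(z)\,dX
\]
are the fixed point equations of a contraction with constant $1/4$ in the uniform norm. Their unique solution is smooth in $(q,P)$, with derivative of norm at most $4/3$, and it satisfies
\begin{equation}\label{eq:displacement}
|z_r-(q,P)|\le|X|\,\|D\cH\|_\infty .
\end{equation}
Its Type-II action is $\scp qP+F^{\cH}_X(q,P)$, where
\begin{equation}\label{eq:exact}
F^{\cH}_X(q,P):=\int_s^t\scp{P-p_r}{dq_r}+\int_s^t\cH(z_r)\,dX_r .
\end{equation}
This is the stationary value of $\int\scp v{du}+\int\cH(q+u,P-v)\,dX$ over paths with $u_s=v_t=0$. Derivatives with respect to parameters can therefore be computed with $(u,v)$ held fixed. This gives
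\begin{equation}\label{eq:derivatives}
DF_X^{\cH}=\int_s^tD\cH(z_r)\,dX_r=(p_s-P,\;q_t-q),\qquad
\p_\lambda F_X^{\cH_\lambda}=\int_s^t(\p_\lambda\cH_\lambda)(z_r)\,dX_r ,
\end{equation}
where $\cH_\lambda$ is a segment of Hamiltonians for which $X$ is short. In particular, $F_X^{\cH}$ is a smooth plain family with $\|D^2F_X^{\cH}\|_\infty\le1/3$.

Any Lipschitz path is a concatenation $X=X_1*\dots*X_n$ of short pieces. Define
\[
[\cH,X]:=F^{\cH}_{X_1}\#\cdots\#F^{\cH}_{X_n},\qquad \cS(\cH,X):=\cS\big[[\cH,X]\big].
\]

\begin{lemma}\label{lem:smooth}
Up to distance zero, $[\cH,X]$ is independent of the subdivision. The number $\cS(\cH,X)(a,b)$ is the action of a solution of \eqref{eq:bvp} driven by $X$. Moreover,
\begin{equation}\label{eq:length}
\sd\big([\cH,X],[\cH',X]\big)\le|X|\,\|\cH-\cH'\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:composition} and \eqref{eq:derivatives}, stationarity in the intermediate states says that the solutions on consecutive pieces join continuously. Critical points are therefore solutions of \eqref{eq:bvp}, and the critical values of $\scp ab+[\cH,X]$ are their actions. This proves the second claim.

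Suppose a short piece $Y$ is cut as $Y_1*Y_2$. Lemma \ref{lem:distance}(iii) applies to $F^{\cH}_{Y_1}\#F^{\cH}_{Y_2}$, since both Hessians have norm at most $1/3$, and the critical value is $F^{\cH}_Y$. Any two subdivisions have a common refinement, so the first claim follows.

For \eqref{eq:length}, use pieces that are short for both Hamiltonians. Integrate the second identity in \eqref{eq:derivatives} along the segment from $\cH$ to $\cH'$ and apply Lemma \ref{lem:distance}(i) and (ii).
\end{proof}

\subsection{The rough generating function}
Let $\Sig(X)$ denote the signature of $X$ truncated at level $m=\lceil\gamma\rceil$. In this subsection and in Section \ref{sec:discrete}, constants $C$ may depend on $\alpha,\gamma,N,K$ and on a bound $R$ for $\|\cH\|_\gamma$. They do not depend on higher derivatives of $\cH$, on the path or on $T$. When $\cH$ is fixed, we write $\sd(X,Y)$ for $\sd([\cH,X],[\cH,Y])$. The following estimate is the key step.

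\begin{proposition}[Local comparison]\label{prop:local}
Let $\cH\in C_b^\infty$ with $\|\cH\|_\gamma\le R$. For all $\eps>0$ and all Lipschitz paths $X,Y$ of length at most $\eps$,
\[
\sd(X,Y)\le C\big(\eps^\kappa+|\Sig(X)-\Sig(Y)|\big).
\]
\end{proposition}
\begin{proof}
Let $\theta\in(0,1)$ be a small constant, fixed below. If $\eps>\theta$, we use \eqref{eq:length} to compare both families with that of the zero Hamiltonian. This gives $\sd(X,Y)\le2R\eps\le C\eps^\kappa$. Assume now that $\eps\le\theta$, and set
\begin{equation}\label{eq:scale}
\bar\gamma:=\min\{\gamma,1\},\qquad \ell:=(\eps/\theta)^{1/(2-\bar\gamma)}\le1,\qquad\text{so that}\qquad \eps\,\ell^{\bar\gamma-2}=\theta .
\end{equation}
By \eqref{eq:kappa}, $\eps\ell^\gamma$ is a constant multiple of $\eps^\kappa$.

\emph{Step 1: smoothing.} Let $\cH^\ell$ be the convolution of $\cH$ at scale $\ell$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,m-1$ vanish. Then
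\begin{equation}\label{eq:mollified}
\|\cH^\ell-\cH\|_\infty\le C\ell^\gamma,\qquad \|D\cH^\ell\|_\infty\le C\ell^{\bar\gamma-1},\qquad \|D^2\cH^\ell\|_\infty\le C\ell^{\bar\gamma-2}.
\end{equation}
By \eqref{eq:length}, replacing $\cH$ by $\cH^\ell$ moves each family by at most $C\eps\ell^\gamma$. For small $\theta$ both paths are short for $\cH^\ell$. By Lemmas \ref{lem:smooth} and \ref{lem:distance}(ii), it remains to bound $F_X^{\cH^\ell}-F_Y^{\cH^\ell}$ at an arbitrary point $z_*=(q,P)$.

\emph{Step 2: replacement by a polynomial.} Let $\widetilde\cH$ be the Taylor polynomial of $\cH$ at $z_*$ of degree $m-1$, multiplied by $\chi(\cdot-z_*)$. Here $\chi$ is a fixed smooth cut-off equal to one on the unit ball. The derivatives of $\widetilde\cH$ of each order are bounded in terms of $R$, uniformly in $z_*$. Also,
\[
|\cH^\ell-\widetilde\cH|\le C\ell^\gamma\quad\text{on the ball of radius $\ell$ about $z_*$}.
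\]
Since $\ell\le1$, the Hamiltonians $\cH_\lambda=(1-\lambda)\cH^\ell+\lambda\widetilde\cH$ satisfy the two derivative bounds in \eqref{eq:mollified}. Therefore
\begin{equation}\label{eq:small}
\eps\|D^2\cH_\lambda\|_\infty\le C\theta,\qquad \eps\|D\cH_\lambda\|_\infty\le C\theta\ell ,
\end{equation}
with $C$ independent of $\theta$. For small $\theta$, both paths are short for every $\cH_\lambda$. By \eqref{eq:displacement}, the solutions with boundary data $z_*$ then stay in the ball of radius $\ell$. The second identity in \eqref{eq:derivatives} gives
\[
\big|F_X^{\cH^\ell}(z_*)-F_X^{\widetilde\cH}(z_*)\big|\le C\eps\ell^\gamma ,
\]
and the same holds for $Y$.

\emph{Step 3: expansion.} For small $\theta$, Lemma \ref{lem:expansion}(i) applies to $\widetilde\cH$ and gives
\[
\big|F_X^{\widetilde\cH}(z_*)-F_Y^{\widetilde\cH}(z_*)\big|\le C\big(\eps^{m+1}+|\Sig(X)-\Sig(Y)|\big).
\]
Since $m+1\ge\kappa$, the three estimates prove the proposition.
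\end{proof}

We recall some facts about rough paths from \cite[Chapters 7--9]{FV10}. The Carnot--Carath\'eodory norm $\|g\|$ of an element of the step-$m$ free nilpotent group is the least length of a path with signature $g$. A path attaining it is called a geodesic. If $\gamma>\gamma_*(\alpha)$, then $m\ge\lfloor1/\alpha\rfloor$, so a weakly geometric $\alpha$-H\"older rough path $\bZ$ has a canonical extension to level $m$. We denote its increments by $\bZ_{s,t}$. We take $T$ to be an integer, extending the path by a constant if necessary, and put
\[
M_j(\bZ):=\max\Big\{1,\ \sup_{j\le s<t\le j+1}\frac{\|\bZ_{s,t}\|}{|t-s|^\alpha}\Big\},\qquad j=0,\dots,T-1 .
\]
The supremum is at most a constant times the usual homogeneous H\"older norm on $[j,j+1]$.

A \emph{bounded approximation} of $(\cH,\bZ)$ is a sequence of Hamiltonians $\cH^n\in C_b^\infty$ and Lipschitz paths $Z^n$ such that $\|\cH^n\|_\gamma$ and $M_j(Z^n)$ are bounded, $\cH^n\to\cH$ uniformly, and $\Sig(Z^n|_{[s,t]})\to\bZ_{s,t}$ uniformly in $s,t$. One is obtained by mollifying $\cH$ and interpolating $\bZ$ by constant speed geodesics on finer and finer uniform grids containing the integers. It satisfies $\|\cH^n\|_\gamma\le\|\cH\|_\gamma$ and $M_j(Z^n)\le3M_j(\bZ)$.

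\begin{theorem}[Global rough Type-II principle]\label{thm:main}
Let $\alpha\in(0,1]$ and $\gamma>\gamma_*(\alpha)$. Let $\cH\in C^\gamma$, and let $\bZ$ be a weakly geometric $\alpha$-H\"older rough path on $[0,T]$. There is a continuous function $\cS(\cH,\bZ)$ of $(a,b)\in\R^{2N}$ such that $\cS(\cH^n,Z^n)\to\cS(\cH,\bZ)$ uniformly for every bounded approximation.

If $(\cH',\bZ')$ is a second such pair and $\|\cH\|_\gamma,\|\cH'\|_\gamma\le R$, then
\begin{equation}\label{eq:stability}
\big\|\cS(\cH,\bZ)-\cS(\cH',\bZ')\big\|_\infty\le C\sum_{j=0}^{T-1}\Big(M_j^{1/\alpha}\,\delta_j^{\,1-1/(\alpha\kappa)}+\delta_j\Big),
\end{equation}
where $C=C(\alpha,\gamma,N,K,R)$, $M_j=\max\{M_j(\bZ),M_j(\bZ')\}$ and
\[
\delta_j:=\sup_{j\le s<t\le j+1}|\bZ_{s,t}-\bZ'_{s,t}|+M_j\|\cH-\cH'\|_\infty .
\]
In particular, $\cS$ is jointly continuous for the $C^\gamma$ norm and the $\alpha$-H\"older rough path metric.
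\end{theorem}
\begin{proof}
First let the Hamiltonians be smooth and the paths $Z,Z'$ be Lipschitz. For $[s,t]\subset[j,j+1]$, let $X^{s,t}$ be a geodesic with the same signature as $Z|_{[s,t]}$. Its length is at most $M_j|t-s|^\alpha$. We claim that
\begin{equation}\label{eq:davie}
e(s,t):=\sd\big(Z|_{[s,t]},X^{s,t}\big)\le CM_j^\kappa|t-s|^{\alpha\kappa}.
\end{equation}
Let $u$ be the midpoint of $[s,t]$. By Chen's relation, $X^{s,u}*X^{u,t}$ and $X^{s,t}$ have the same signature. Lemma \ref{lem:distance}(i) and Proposition \ref{prop:local} give
\[
e(s,t)\le e(s,u)+e(u,t)+CM_j^\kappa|t-s|^{\alpha\kappa}.
\]
After $n$ bisections, the added terms total at most $CM_j^\kappa|t-s|^{\alpha\kappa}\sum_{i\ge0}2^{i(1-\alpha\kappa)}$. The series converges because $\alpha\kappa>1$. On each of the $2^n$ remaining intervals, both paths have length at most $2^{-n}\operatorname{Lip}(Z)$. By Proposition \ref{prop:local}, these intervals contribute at most $C\operatorname{Lip}(Z)^\kappa2^{n(1-\kappa)}$, which tends to zero. This proves \eqref{eq:davie}.

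Now divide $[j,j+1]$ into $n_j$ equal intervals. On each of them, replace $Z$ and $Z'$ by their geodesics using \eqref{eq:davie}, replace $\cH'$ by $\cH$ using \eqref{eq:length}, and compare the two geodesics by Proposition \ref{prop:local}. Adding the errors by Lemma \ref{lem:distance}(i), we obtain
\[
\sd\big([\cH,Z],[\cH',Z']\big)\le C\sum_{j=0}^{T-1}n_j\big(M_j^\kappa n_j^{-\alpha\kappa}+\delta_j\big).
\]
Take $n_j=\lceil(M_j^\kappa/\delta_j)^{1/(\alpha\kappa)}\rceil$, or let $n_j\to\infty$ if $\delta_j=0$. This gives \eqref{eq:stability} for smooth data.

It follows that $\cS(\cH^n,Z^n)$ is uniformly Cauchy along any bounded approximation, and that any two bounded approximations have the same limit. The estimate passes to the limit along the particular approximations described before the theorem. The last assertion follows from the continuity of the extension to level $m$.
\end{proof}

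The function $\cS(\cH,\bZ)$ does not depend on the admissible value of $\gamma$, because a bounded approximation for one value is also a bounded approximation for any smaller value.

\begin{remark}
The proof uses only three properties of $\sd$: subadditivity, the bound \eqref{eq:length}, and the bound by the uniform distance between generating functions of short pieces. For compactly supported Hamiltonians, Hofer's distance between the flows has the same properties up to a constant \cite{Hof90,BP94}. The flows of a compactly supported bounded approximation therefore form a Cauchy sequence in Hofer's metric whenever $\gamma>\gamma_*(\alpha)$.
\end{remark}

\subsection{Solutions of the boundary value problem}
To define the action for all $\alpha$, we append to \eqref{eq:bvp} the equation
\[
dw_t=\big(\cH-\scp p{\p_p\cH}\big)(z_t)\,d\bZ_t,\qquad w_0=0,
\]
and put $\mathfrak S=\scp{p_T}{q_T}+w_T$. Solutions $(z,w)$ are understood in Davie's sense. This means that their increments agree with the Euler expansion of step $\lfloor1/\alpha\rfloor$ up to $O(|t-s|^{\beta})$ for some $\beta>1$. For smooth $\cH$ and $\alpha>1/3$, these are the usual controlled solutions \cite{FH20}, and $\mathfrak S$ is \eqref{eq:action}.

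\begin{lemma}\label{lem:branches}
Let $\phi:(q,p)\mapsto(Q,P)$ be a smooth map of $\R^{2N}$ with $\phi-\id$ bounded, and put $\pi(q,p)=(q,P)$. Let $\mathcal A$ be a smooth function with $d\mathcal A=\scp p{dq}+\scp Q{dP}$. Suppose that $S$ is locally Lipschitz and $S(a,b)\in\mathcal A(\pi^{-1}(a,b))$ for all $(a,b)$. Then almost every $(a,b)$ is a regular value of $\pi$ and has a preimage $z=(q,p)$ with $S(a,b)=\mathcal A(z)$ and $DS(a,b)=(p,Q)$. Consequently,
\begin{equation}\label{eq:lipschitz}
\operatorname{Lip}\big(S-\scp ab\big)\le\|\phi-\id\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
The map $\pi$ is proper, so its regular values form an open set. This set has full measure by Sard's theorem. Near a regular value there are finitely many smooth local inverses $z_i$, and the functions $S_i=\mathcal A\circ z_i$ satisfy $DS_i=(p,Q)\circ z_i$. The sets $\{S=S_i\}$ cover the neighbourhood, and $DS=DS_i$ almost everywhere on each of them. Finally, $D(S-\scp ab)=(p-P,Q-q)$ has norm $|\phi(z)-z|$.
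\end{proof}

The lemma applies to $\cS(\cH,X)$ for smooth $\cH$ and Lipschitz $X$, with $\phi$ the flow and $\mathcal A$ the action as a function of the initial point. The identity for $d\mathcal A$ follows from \eqref{eq:derivatives}. The function $\cS(\cH,X)$ is locally Lipschitz because $[\cH,X]$ is Lipschitz in $(a,b)$, uniformly in the auxiliary variables.

\begin{theorem}[Attainment of the min--max value]\label{thm:solutions}
Let $\bZ$ be a weakly geometric $\alpha$-H\"older rough path and write $\cS=\cS(\cH,\bZ)$.
\begin{enumerate}[(i)]
\item If $\cH\in C^\gamma$ with $\gamma>1/\alpha$, then for every $(a,b)$ the problem \eqref{eq:bvp} has a solution with action $\cS(a,b)$. Moreover, $\cS-\scp ab$ is Lipschitz.
\item If $\cH\in C_b^\infty$, then for almost every $(a,b)$ this solution can be chosen on a non-degenerate branch and such that $p_0=D_1\cS(a,b)$ and $q_T=D_2\cS(a,b)$.
\end{enumerate}
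\end{theorem}
\begin{proof}
Take a bounded approximation. By Lemma \ref{lem:smooth}, there are solutions $(z^n,w^n)$ with boundary data $(a,b)$ and action $\cS(\cH^n,Z^n)(a,b)$. The Hamiltonian vector fields are bounded in $C^{\gamma-1}$, and $\gamma>1/\alpha$. Under this condition, Davie's estimate \cite[Chapter 10]{FV10} bounds the $\alpha$-H\"older seminorm and the Euler remainder of every solution, uniformly in $n$ and in the initial point.

The boundary conditions then confine the $z^n$ to a fixed compact set. After a cut-off outside this set, the same estimates apply to $(z^n,w^n)$, so a subsequence converges uniformly. The Euler expansion involves derivatives of $\cH^n$ of order at most $\lfloor1/\alpha\rfloor<\gamma$, and these converge uniformly. The limit is therefore a solution with action $\cS(a,b)$. Davie's estimate also bounds $\|\phi^n-\id\|_\infty$ for the flows $\phi^n$, so \eqref{eq:lipschitz} gives a uniform Lipschitz bound. This proves (i).

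For smooth $\cH$, the rough flow and the action are smooth functions of the initial point. They are limits, locally in $C^1$, of their counterparts for $Z^n$ \cite[Chapter 11]{FV10}. The identity for $d\mathcal A$ thus persists, and (ii) follows from (i) and Lemma \ref{lem:branches}.
\end{proof}

Part (ii) is the global form of the generating function relations in \cite{HL26}.

\section{Variational discretisation}\label{sec:discrete}
In this section we apply the same selection to the discrete action. The Hamiltonians are not smoothed in the method, only in its analysis. Constants may now also depend on the Runge--Kutta coefficients.

\subsection{The discrete min--max principle}
Fix coefficients $a_{ij}$ and $b_i\ne0$, $1\le i,j\le s$, and put $\beta_{ij}=b_ja_{ji}/b_i$. For an increment $x\in\R^K$ and $\cH\in C^\gamma$, define the generating family
\begin{equation}\label{eq:rkfamily}
G_x^{\cH}(q,P;U,V):=\sum_{i=1}^sb_i\Big(\scp{U_i}{V_i}+x\cdot\cH(Q_i,P_i)\Big),\qquad Q_i=q+\sum_{j=1}^sa_{ij}U_j,\quad P_i=P-V_i .
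\end{equation}
For a collocation method, $\scp qP+G_x^{\cH}$ is the discrete action of \cite{HL26}, with the same quadrature weights for all components of the driver. Stationarity in $(U,V)$ gives $U_i=x\cdot\p_p\cH(Q_i,P_i)$ and the stage equations
\begin{equation}\label{eq:stages}
Q_i=q+\sum_ja_{ij}\,x\cdot\p_p\cH(Q_j,P_j),\qquad P_i=P+\sum_j\beta_{ij}\,x\cdot\p_q\cH(Q_j,P_j).
\end{equation}
In a composition of such steps, stationarity in the intermediate states says that the steps $(q,p)\mapsto(Q,P)$ given by
\begin{equation}\label{eq:update}
Q=q+\sum_ib_i\,x\cdot\p_p\cH(Q_i,P_i),\qquad p=P+\sum_ib_i\,x\cdot\p_q\cH(Q_i,P_i)
\end{equation}
fit together. This is the RSPRK method. Throughout, $k\ge1$ denotes its classical order as a partitioned method, with tableaux $(a_{ij},b_i)$ and $(b_j-\beta_{ij},b_i)$. For example, $k=2$ for the implicit midpoint rule and $k=2s$ for the Gauss methods.

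For a polygonal path $X$ with edges $x_1,\dots,x_n$, we define the discrete generating function by
\[
\cS_d(\cH,X):=\cS\big[G_{x_1}^{\cH}\#\cdots\#G_{x_n}^{\cH}\big].
\]

\begin{proposition}[Solvability]\label{prop:solvable}
Let $\cH\in C^\gamma$ with $\gamma>1$. For all edges $x_1,\dots,x_n$ and all $(a,b)$, the equations \eqref{eq:stages}--\eqref{eq:update} have a solution with $q_0=a$, $p_n=b$ and discrete action $\cS_d(\cH,X)(a,b)$.
\end{proposition}
\begin{proof}
The discrete action is the sum of a non-degenerate quadratic form and a bounded Lipschitz function of class $C^1$. Apply Proposition \ref{prop:selector}(i).
\end{proof}

No smallness of the increments is required, so Gaussian increments need not be truncated.

\subsection{Rate of convergence}
Put $\kappa_k:=\min\{\kappa,k+1\}$.

\begin{proposition}\label{prop:polygon}
Let $\|\cH\|_\gamma\le R$ for some $\gamma>0$. For every polygon $X$ with edges $x_1,\dots,x_n$,
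\begin{equation}\label{eq:polygon}
\big\|\cS_d(\cH,X)-\cS(\cH,X)\big\|_\infty\le C\sum_{i=1}^n|x_i|^{\kappa_k}.
\end{equation}
\end{proposition}
\begin{proof}
For fixed $X$, both functions are continuous in $\cH$ for the uniform norm, so we may assume $\cH\in C_b^\infty$. Identify an edge $x$ with the corresponding straight path, and put $\eps=|x|$. By Lemma \ref{lem:distance}(i), it is enough to show that
\[
\sd\big(G_x^{\cH},[\cH,x]\big)\le C\eps^{\kappa_k}.
\]
We use the notation of the proof of Proposition \ref{prop:local}. From \eqref{eq:rkfamily} we have
\begin{equation}\label{eq:rklength}
\sd\big(G_x^{\cH},G_x^{\cH'}\big)\le C\eps\|\cH-\cH'\|_\infty .
\end{equation}
If $\eps>\theta$, compare both families with those of the zero Hamiltonian. Since $G_x^0$ is a quadratic form, this gives the bound $C\eps\le C\eps^{\kappa_k}$.

Let $\eps\le\theta$. By \eqref{eq:length} and \eqref{eq:rklength}, replacing $\cH$ by $\cH^\ell$ in both families costs $C\eps\ell^\gamma$. By \eqref{eq:small}, for small $\theta$ Lemma \ref{lem:distance}(iii) applies to every $G_x^{\cH_\lambda}$. It remains to compare $\overline G_x^{\cH^\ell}$ with $F_x^{\cH^\ell}$ at a point $z_*$.

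By \eqref{eq:stages} and \eqref{eq:small}, the stages for the data $z_*$ lie in the ball of radius $\ell$ about $z_*$. Stationarity gives
\[
\p_\lambda\overline G_x^{\cH_\lambda}(z_*)=\sum_ib_i\,x\cdot(\widetilde\cH-\cH^\ell)(Q_i,P_i)=O(\eps\ell^\gamma).
\]
Together with Step 2 of that proof, this allows us to replace $\cH^\ell$ by $\widetilde\cH$ in both functions at a cost of $C\eps\ell^\gamma\le C\eps^\kappa$. Finally, Lemma \ref{lem:expansion}(ii) gives $|\overline G_x^{\widetilde\cH}(z_*)-F_x^{\widetilde\cH}(z_*)|\le C\eps^{k+1}$.
\end{proof}

Let $1/\Delta t$ be an integer and $t_i=i\Delta t$. We say that a polygon $X$ \emph{matches} $\bZ$ if the grid times are among its vertices and, on every grid interval, it has signature $\bZ_{t_i,t_{i+1}}$ up to level $m$ and length at most $C_0\|\bZ_{t_i,t_{i+1}}\|$. Such polygons exist with $C_0$ and the number of edges per step depending only on $K$ and $m$ \cite[Lemma 1.40]{FS82}, and we fix such a $C_0$. They are polygonal versions of the geodesic approximations in \cite{FV10}.

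\begin{theorem}[Linear growth of the action error]\label{thm:discrete}
Let $\gamma>\gamma_*(\alpha)$, $\|\cH\|_\gamma\le R$ and $k+1\ge\kappa$. Let $\bZ$ be a weakly geometric $\alpha$-H\"older rough path on $[0,T]$, and let $X$ match $\bZ$. Then
\begin{equation}\label{eq:rate}
\big\|\cS_d(\cH,X)-\cS(\cH,\bZ)\big\|_\infty\le C\,\Delta t^{\,\alpha\kappa-1}\sum_{j=0}^{T-1}M_j(\bZ)^\kappa ,
\end{equation}
where $C$ is independent of $T$, $\Delta t$ and $\bZ$. In particular, if $M_j(\bZ)\le M$ for all $j$, the error is at most $CM^\kappa\,T\,\Delta t^{\alpha\kappa-1}$.
\end{theorem}
\begin{proof}
Write $M_j=M_j(\bZ)$. On a grid interval in $[j,j+1]$, the edges satisfy
\[
\sum|x_i|^\kappa\le\Big(\sum|x_i|\Big)^\kappa\le CM_j^\kappa\Delta t^{\alpha\kappa}.
\]
There are $1/\Delta t$ such intervals. Hence \eqref{eq:polygon} bounds $\cS_d(\cH,X)-\cS(\cH,X)$ as required.

Let $(\cH^n,Z^n)$ be the bounded approximation given by mollification and geodesic interpolation on dyadic refinements of the grid. On every grid interval, $Z^n$ and $X$ have the same signature. By \eqref{eq:davie} and Proposition \ref{prop:local}, the distance between their families for $\cH^n$ on that interval is at most $CM_j^\kappa\Delta t^{\alpha\kappa}$. Add these bounds by Lemma \ref{lem:distance}(i) and let $n\to\infty$.
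\end{proof}

For $\cH\in C_b^\infty$ and $(k+1)\alpha>1$ we may take $\gamma=k$, and the rate is $(k+1)\alpha-1$. Gauss methods thus give rough variational integrators of arbitrarily high order whose action error obeys \eqref{eq:rate}.

We next consider the method of \cite{HL26}, which uses only increments. It corresponds to the piecewise linear interpolation $Z^{\Delta t}$ of the driver.

\begin{corollary}\label{cor:fbm}
Let $\bZ$ be the canonical lift of $(t,B_t)$, where $B$ has independent fractional Brownian components with Hurst parameter $\mathfrak h\in(1/4,1/2]$. Let $\cH\in C^\gamma$ and assume $\mathfrak h\kappa_k>1$. Then
\[
\mathbb E\,\big\|\cS_d(\cH,Z^{\Delta t})-\cS(\cH,\bZ)\big\|_\infty\le C_r\,T\,\Delta t^{\,r}
\quad\text{for all}\quad
r<\min\Big\{\mathfrak h\kappa_k-1,\ \Big(2\mathfrak h-\frac12\Big)\Big(1-\frac1{\mathfrak h\kappa}\Big)\Big\},
\]
with $C_r$ independent of $T$ and $\Delta t$. For $\cH\in C_b^\infty$ this allows every $r<\min\{(k+1)\mathfrak h-1,\,2\mathfrak h-1/2\}$.
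\end{corollary}
\begin{proof}
Take $\alpha<\mathfrak h$ with $\alpha\kappa_k>1$, and $r_0<2\mathfrak h-1/2$. On a unit interval, the $\alpha$-H\"older rough path norms of $B$ and $B^{\Delta t}$ have moments of all orders, uniformly in $\Delta t$ \cite[Chapter 15]{FV10}. At any fixed level, the supremum over $s,t$ of the difference of their signatures is $O(\Delta t^{r_0})$ in every $L^\nu$, $\nu<\infty$ \cite{FR14}.

An iterated integral containing $dt$ is an ordinary integral, over the times attached to the letters $dt$, of a product of iterated integrals of $B$ over the intervening intervals. Both statements therefore extend to $(t,B)$. They hold uniformly over the intervals $[j,j+1]$ by stationarity of increments.

Now combine \eqref{eq:polygon} with \eqref{eq:stability} and take expectations, using H\"older's inequality. The result is bounded by
\[
CT\big(\Delta t^{\alpha\kappa_k-1}+\Delta t^{r_0(1-1/(\alpha\kappa))}\big).
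\]
Choose $\alpha$ and $r_0$ close to their upper bounds. For the last assertion, take $\gamma$ large.
\end{proof}

For smooth Hamiltonians, the exponent is the one given in \cite{HL26} for the initial value problem on a fixed interval. Here it holds for the action of the boundary value problem, for all boundary data at once and with a constant proportional to $T$. For Brownian motion, the min--max action of the midpoint rule converges as soon as $\gamma>1$.

\subsection{Applications to sensitivities}
The sensitivities of $\cS$ with respect to $a$ and $b$ are the unknown boundary values $p_0$ and $q_T$. The error bounds above carry over to their averages.

\begin{corollary}
Let $\cH\in C_b^\infty$, and let the edges of $X$ be shorter than a constant depending only on $\cH$ and the method. For almost every $(a,b)$, there is a discrete solution with action $\cS_d=\cS_d(\cH,X)$ whose free boundary values satisfy $(p^d_0,q^d_n)=D\cS_d(a,b)$. With $(p_0,q_T)$ as in Theorem \ref{thm:solutions}(ii), every $\rho\in C_c^1(\R^{2N})$ satisfies
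\[
\Big|\int\rho(a,b)\,\big(p_0^d-p_0,\;q_n^d-q_T\big)\,da\,db\Big|\le\|D\rho\|_{L^1}\,\big\|\cS_d(\cH,X)-\cS(\cH,\bZ)\big\|_\infty .
\]
\end{corollary}
\begin{proof}
For short edges, \eqref{eq:stages}--\eqref{eq:update} define a smooth map $(q,p)\mapsto(Q,P)$ with bounded displacement, and $D\overline G_x^{\cH}=(p-P,Q-q)$. By Proposition \ref{prop:solvable}, Lemma \ref{lem:branches} applies to the numerical flow and the discrete action. Both $\cS_d$ and $\cS$ are locally Lipschitz, so the inequality follows by integration by parts.
\end{proof}

\section{Examples and sharpness}\label{sec:examples}
\subsection{A periodic system driven by loops}
We take $N=1$ and $K=2$. Larger dimensions are obtained by adding variables on which $\cH$ does not depend and components of $\cH$ that vanish. The example rests on the following bound.

\begin{lemma}\label{lem:fibre}
Let $F$ be a smooth plain family and let $F^{\#n}$ be its $n$-fold composition. Then
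\[
n\inf_PF(a,P)\le\cS[F^{\#n}](a,b)-\scp ab\le n\sup_PF(a,P).
\]
\end{lemma}
\begin{proof}
If a smooth plain family $g$ depends only on $q$, then at a critical point of $g^{\#n}$ all intermediate positions equal $a$. Hence $\cS[g^{\#n}](a,b)=\scp ab+ng(a)$. By uniform approximation this holds for bounded Lipschitz $g$. Apply Proposition \ref{prop:selector}(ii) with $g(q)=\inf_PF(q,P)$ and with $g(q)=\sup_PF(q,P)$.
\end{proof}

\begin{proposition}\label{prop:example}
Let $\gamma>0$ and $L\in\mathbb N$. There are constants $c,C>0$, a closed polygon $\zeta$ whose signature is trivial up to level $L$, and periodic Hamiltonians $\cH^\eps\in C_b^\infty$, $0<\eps\le1$, with the following properties.
\begin{enumerate}[(i)]
\item $\|\cH^\eps\|_\gamma\le C$, and $\cH^\eps$ converges in $C^{\gamma'}$ as $\eps\to0$ for every $\gamma'<\gamma$.
\item If $Z$ runs $n$ times through $\eps\zeta$, then $\cS(\cH^\eps,Z)(0,0)\ge cn\eps^{\kappa(\gamma)}$.
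\item If $\gamma\ge1$, then also $\cS(\cH^\eps,Z)(\pi\eps,0)\le0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\mathbf e(p)=(\cos p,\sin p)$ and $\mathbf k(p)=\mathbf e'(p)$, and consider
\[
h_\eta(q,p):=(1-\eta\sin q)\,\mathbf e(p),\qquad 0\le\eta\le1 .
\]
Let $\zeta$ be a loop based at the origin that is short for every $h_\eta$, and write $F_\eta=F_\zeta^{h_\eta}$. For $\eta=0$ the solution is $p_t=P$, $q_t=q+\mathbf k(P)\cdot\zeta_t$, so $F_0=0$. By \eqref{eq:derivatives},
\begin{equation}\label{eq:firstorder}
\p_\eta F_\eta(q,P)\big|_{\eta=0}=-\operatorname{Im}\big(e^{iq}I(\zeta)\big),\qquad I(\zeta):=\int e^{i\mathbf k\cdot\zeta_t}\,\mathbf e\cdot d\zeta_t ,
\end{equation}
where $\mathbf e$ and $\mathbf k$ are evaluated at $P$.

We choose $\zeta$ so that $-\operatorname{Im}I(\zeta)>0$ for all $P$. Let $0<\sigma\le1$ and start from the positively oriented boundary $\zeta_0$ of the square $[0,\sigma]^2$. By Stokes' theorem,
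\[
-\operatorname{Im}I(\zeta_0)=\int_{[0,\sigma]^2}\cos(\mathbf k\cdot y)\,dy>0 .
\]
For a segment $v$, replacing a loop $\zeta'$ by the commutator $v*\zeta'*v^{-1}*\zeta'^{-1}$ multiplies $I$ by $e^{i\mathbf k\cdot v}-1$. It also raises by one the level up to which the signature is trivial. Apply this operation to $\zeta_0$, first $L$ times with $v$ and then $L$ times with $-v$. Do this for $v=(\sigma,0)$ and for $v=(0,\sigma)$, and let $\zeta$ be the concatenation of the two resulting loops. Then
\[
I(\zeta)=\big(|e^{i\sigma\mathbf k_1}-1|^{2L}+|e^{i\sigma\mathbf k_2}-1|^{2L}\big)\,I(\zeta_0),
\]
and the factor is positive because $|\mathbf k|=1$. The length of $\zeta$ is proportional to $\sigma$, so it can be made as small as we wish.

By \eqref{eq:firstorder}, continuity and periodicity in $P$, there are $\eta_0,c>0$ such that
\begin{equation}\label{eq:signs}
F_\eta(0,P)\ge c\eta,\qquad F_\eta(\pi,P)\le-c\eta\qquad\text{for all $P$ and $0\le\eta\le\eta_0$}.
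\end{equation}
We now rescale. Let
\[
\cH^\eps(q,p):=\frac{\ell_1\ell_2}{\eps}\,h_\eta\Big(\frac q{\ell_1},\frac p{\ell_2}\Big),\qquad
(\ell_1,\ell_2,\eta):=\begin{cases}(\eps,\ 1,\ \eta_0\eps^\gamma),&\gamma\ge1,\\ (\ell,\ \ell,\ \eta_0)\ \text{ with }\ell=\eps^{1/(2-\gamma)},&\gamma<1.\end{cases}
\]
In the first case $\cH^\eps=(1-\eta_0\eps^\gamma\sin(q/\eps))\,\mathbf e(p)$, and in the second $\cH^\eps=\ell^\gamma h_{\eta_0}(z/\ell)$. This gives (i).

In both cases $\eps\|D^2\cH^\eps\|_\infty$ is bounded by an absolute constant. Thus $\eps\zeta$ is short for $\cH^\eps$, provided that $\sigma$ was chosen small enough. Rescaling the solutions shows that its generating function is $\ell_1\ell_2F_\eta(q/\ell_1,P/\ell_2)$. Since $\ell_1\ell_2\eta=\eta_0\eps^\kappa$, parts (ii) and (iii) follow from \eqref{eq:signs} and Lemma \ref{lem:fibre}.
\end{proof}

\subsection{Sharpness of the thresholds and of the rate}

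\begin{theorem}[Sharpness]\label{thm:sharp}
Let $N\ge1$, $K\ge2$ and $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item Let $0<\gamma<\gamma_*(\alpha)$. There are $\cH^n\in C_b^\infty$ converging in $C^\gamma$, and polygons $Z^n$ on $[0,1]$ converging to the constant path in the $\alpha$-H\"older rough path metric, such that $\cS(\cH^n,Z^n)(0,0)\to\infty$.
\item Let $0<\gamma<1/\alpha$. There are $(\cH^n,Z^n)$ converging in the same sense whose time-one flows satisfy $\|\phi^n-\id\|_\infty\to\infty$.
\item Let $\gamma>\gamma_*(\alpha)$ and $L\in\mathbb N$. There are $c,R,M>0$ such that the following holds for all $T$ and $\Delta t$. Any approximation of $\cS(\cH,\bZ)(0,0)$ that depends on $\bZ$ only through its signatures up to level $L$ on the grid intervals has error at least $cT\Delta t^{\alpha\kappa-1}$ for some data with $\|\cH\|_\gamma\le R$ and $\max_jM_j(\bZ)\le M$.
\end{enumerate}
\end{theorem}
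\begin{proof}
We may assume $L\ge\max\{m,\lfloor1/\alpha\rfloor\}$. Let $Z$ run through $\eps\zeta$ at constant speed, once in each interval of length $\Delta t$. Complete loops do not contribute to the signature up to level $L$. Hence, at any such level,
\begin{equation}\label{eq:loopnorm}
\|\bZ_{s,t}\|\le2|\zeta|\,\eps\min\{1,|t-s|/\Delta t\}\le C\eps\,\Delta t^{-\alpha}|t-s|^\alpha .
\end{equation}

For (i), choose $\gamma'\in(\gamma,\gamma_*(\alpha))$ and then $\alpha'>\alpha$ with $\alpha'\kappa(\gamma')<1$. Apply Proposition \ref{prop:example} with exponent $\gamma'$ and $\eps=\Delta t^{\alpha'}$, and let $\Delta t\to0$. The Hamiltonians converge in $C^\gamma$, and the paths converge by \eqref{eq:loopnorm}. However, $\cS(0,0)\ge c\,\Delta t^{\alpha'\kappa(\gamma')-1}\to\infty$.

For (ii), do the same with $\max\{\gamma,1\}<\gamma'<1/\alpha$ and $\alpha'\gamma'<1$. By parts (ii) and (iii) of the proposition,
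\[
\frac{\cS(0,0)-\cS(\pi\eps,0)}{\pi\eps}\ge c\,\Delta t^{\alpha'\gamma'-1}\to\infty .
\]
The claim follows from \eqref{eq:lipschitz}.

For (iii), use the exponent $\gamma$ and $\eps=\Delta t^\alpha$. By \eqref{eq:loopnorm}, the numbers $M_j(Z)$ are bounded. The path $Z$ and the constant path have the same signatures up to level $L$ on all grid intervals, so the approximation returns the same number for both. Their values $\cS(0,0)$ differ by at least $c\,(T/\Delta t)\,\Delta t^{\alpha\kappa}$, so one of the two errors is at least half of this.
\end{proof}

In the range $\gamma_*(\alpha)<\gamma<1/\alpha$, the trajectories therefore admit no a priori bound, although the variational principle and its discretisations converge.

\section{Conclusion and future work}\label{sec:conclusion}
For bounded Hamiltonians, the rough Type-II principle has a canonical global value when $\gamma>\gamma_*(\alpha)$, and this value is the action of a solution when $\gamma>1/\alpha$. Local errors add without amplification because each time step enters through its own action. This one fact accounts both for the low regularity in Section \ref{sec:global} and for the linear error growth of variational integrators in Section \ref{sec:discrete}. The example of Section \ref{sec:examples} shows that the local errors can all have the same sign, so the bounds cannot be improved in general.

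We close with some open problems.
\begin{itemize}
\item \textbf{The endpoint and random drivers.} The case $\gamma=\gamma_*(\alpha)$ is open. Our counterexamples use deterministic paths, so the almost sure threshold for Brownian motion could be smaller than one.
\item \textbf{Unbounded Hamiltonians.} Mechanical systems and optimal control problems would require bounds on the momentum along the selected solutions that are uniform in the horizon.
\item \textbf{Other critical values.} We have followed one distinguished critical value. Replacing it in \eqref{eq:distance} by the persistence barcode of the action may give long-time information on the other solutions of the boundary value problem and on their bifurcations \cite{MO18}.
\end{itemize}

\appendix
\section{Local expansions of generating functions}\label{app:local}

\begin{lemma}\label{lem:expansion}
Let $\cH$ range over a bounded subset of $C_b^\infty$. There are $\eps_0,C>0$, uniform over this subset, such that the following hold for $\eps\le\eps_0$.
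\begin{enumerate}[(i)]
\item If $|X|,|Y|\le\eps$, then $\|F_X^{\cH}-F_Y^{\cH}\|_\infty\le C\big(\eps^{m+1}+|\Sig(X)-\Sig(Y)|\big)$.
\item If $|x|\le\eps$, then $\|\overline G_x^{\cH}-F_x^{\cH}\|_\infty\le C\eps^{k+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $(q,P)$. Append to Hamilton's equations the scalar equation
\[
dw_r=\big(\scp{P-p_r}{\p_p\cH(z_r)}+\cH(z_r)\big)\,dX_r ,
\]
in which $P$ is a fixed parameter. On the unit ball about $(q,P)$, the vector fields of the extended system have bounded derivatives of all orders, uniformly in $(q,P)$. For small $\eps_0$, all the trajectories and stages below remain in this ball.

For (i), let $z_0=(q,p)$ be the initial point of the solution driven by $X$ with boundary data $(q,P)$. By \eqref{eq:exact}, the extended solution started at $(z_0,0)$ ends at a point $(Q,P,F_X^{\cH}(q,P))$. Let $(Q',P',w')$ be the end point of the solution driven by $Y$ from the same initial point. Again by \eqref{eq:exact},
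\begin{equation}\label{eq:wprime}
w'=F_Y^{\cH}(q,P')+\scp{P-P'}{Q'-q}.
\end{equation}
Taylor expansion in iterated integrals up to level $m$ has remainder $O(\eps^{m+1})$. The two end points therefore differ by at most $CE$, where $E=\eps^{m+1}+|\Sig(X)-\Sig(Y)|$. In particular,
\[
|P-P'|\le CE,\qquad |F_X^{\cH}(q,P)-w'|\le CE .
\]
Since $DF_Y^{\cH}$ and $Q'-q$ are bounded, \eqref{eq:wprime} gives (i).

For (ii), solve the stage equations \eqref{eq:stages} with data $(q,P)$ and define $p$ by \eqref{eq:update}. The result is one step, from $(q,p,0)$, of the partitioned method applied to the extended system, with $w$ placed in the same block as $q$. Its $w$-component is
\[
\sum_ib_i\,x\cdot\big(\scp{P-P_i}{\p_p\cH}+\cH\big)(Q_i,P_i)=\overline G_x^{\cH}(q,P).
\]
The method has order $k$, so its end point differs by $O(\eps^{k+1})$ from that of the exact solution along the segment $x$. We conclude from \eqref{eq:wprime} with $Y=x$, as before.
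\end{proof}

\end{document}
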